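\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bL}{\mathbf L}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}
\newcommand{\DD}{\mathrm{DD}}
\newcommand{\Imp}{\textnormal{Imp}}
\newcommand{\CS}{\textnormal{CS-NYT}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}

\title{\bfseries A Residual Proof of the Block-Bias Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
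\maketitle

\begin{abstract}
\noindent Cohort-anchored sensitivity analysis \citep{liu} rests on an invertible
linear map from the block biases of the adoption cohorts to the biases of the
imputation and not-yet-treated estimators. For imputation, existing proofs first
solve an unbalanced two-way fixed effects regression, either in closed form or
recursively. This paper gives a proof of a few lines that leaves the regression
unsolved. A block difference-in-differences is unchanged when outcomes are
replaced by imputation residuals, and its baseline terms then vanish. The
decomposition reduces to the formula for a pooled mean, applied within one
period. The argument holds for every outcome array, so the equality of the two
estimators' identified sets and confidence sets follows by substitution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A difference-in-differences (DiD) estimate is biased to the extent that parallel
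trends fails. The sensitivity analysis of \citet{rr} bounds this bias using the
failures that are visible before treatment. Staggered adoption makes that
comparison harder. The imputation estimator of \citet{bjs} (\Imp) and the
not-yet-treated estimator of \citet{cs} (\CS) lose control units as adoption
spreads, so a cohort is compared with different units at different dates.

\citet{liu} deals with this through the \emph{block bias}, which compares a
cohort's untreated outcomes, at every date, with those of the units that adopt
later or never. The main result of that paper is that, for both estimators, the
estimation biases $\vec\delta$ and the block biases $\vec\Delta$ satisfy
$\vec\delta=\bW\vec\Delta$ for an explicit matrix $\bW$ with determinant one
(Propositions~1 and~2 there). Its principal consequence is that the two
estimators lead to the same identified sets and confidence sets
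(Propositions~3 and~4 there).

The difficult case is imputation, because that estimator is defined implicitly by
a regression on an unbalanced sample. I know of two proofs, and both start from a
solution of this regression. The first imports the closed form of
\citet{aguilar}, converts its comparison groups by telescoping, and converts its
baselines by a further identity. The second imports the theorem of
\citet[Proposition~3.1]{as} that least squares agrees with a sequential
imputation algorithm, and then solves the resulting recursion. Both are presented
in \citet[Appendix~A.2]{liu}, on which my account of \citet{aguilar} relies.

My contribution is a self-contained proof, under the same assumptions, that needs
no solution of the regression. I compute the block comparisons on the imputation
residuals, extended to the treated observations. On that array the baseline of
every cohort and of its controls is zero, so only the current period is left. One
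identity for pooled means then gives both decompositions: it is applied to a
residual for \Imp{} and to a long difference for \CS{}. The closed form, the
sequential algorithm and the change of baseline all drop out. Since the result is
an identity for arbitrary arrays, there is also no need to transfer it from the
population to the sample, and the two equivalence results follow from a single
equation.

The elementary steps are not new. The pooled-mean identity is classical and
appears as Lemma~A.1 of \citet{liu}. The vanishing of the residual sum over the
controls' baseline is observed in Appendix~A.1 of that paper, where it is used
only for the first treated period. The remark that differencing removes the
reference period is also Liu's. I prove each of these below. What I add is the
passage to the extended residuals, which makes these steps sufficient at every
horizon.\footnote{\citet[Proposition~2.4]{bhowal} gives short proofs of other
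numerical identities among staggered DiD estimators. The not-yet-treated
estimator lies outside the two classes compared there.}

Section~\ref{sec:example} shows the argument on three units.
Section~\ref{sec:decomp} states the decomposition, Section~\ref{sec:inference}
states the equivalence results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} contains the proofs, with the whole proof of the
decomposition in Sections~\ref{app:lemma} and~\ref{app:main}.

\section{A three-unit example}
\label{sec:example}

Take three units and three periods. The first unit adopts in period~2, the second
in period~3, and the third never. Fit unit and period effects to the six
untreated observations and subtract the fit from all nine. The untreated
residuals add to zero in each row and each column. Whatever the outcomes, the
residual array therefore has the form
\[
\begin{pmatrix}
0 & \boxed{a} & \boxed{b}\\[2pt]
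r & -r & \boxed{c}\\[2pt]
-r & r & 0
\end{pmatrix},
\]
where rows are units and the boxed entries are the imputation estimates.

Now form each treated unit's DiD for period~3, using the rows below it as
controls and its pre-treatment average as the baseline. A DiD ignores unit and
period effects, so it can be read off this array, in which all the baseline
averages are zero. The second unit has $D_2=c$ and the first has $D_1=b-c/2$.
Hence $b=D_1+\frac12D_2$. This is the decomposition, and no fixed effect had to
be computed.

\section{Block contrasts and the decomposition}
\label{sec:decomp}

\subsection{Setup}

Units $i=1,\dots,N$ are partitioned into treated cohorts $\cG_1,\dots,\cG_G$ and
a never-treated cohort $\cG_\infty$. Cohort $\cG_g$ is treated from period $t_g$
onward, and $\pre_g=\{1,\dots,t_g-1\}$. Let $Y$ be the $N\times T$ array of
observed outcomes and $Y^\infty$ the array of potential outcomes without
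treatment, both with finite means. The assumptions are those of \citet{liu}.

\begin{assumption}[Design]
\label{ass:design}
The panel is balanced, $1<t_1<\dots<t_G\le T$, and the cohorts, including
$\cG_\infty$, are nonempty and fixed.
\end{assumption}

\begin{assumption}[No spillovers or anticipation]
\label{ass:outcomes}
A unit's potential outcomes depend only on its own adoption date, and
$Y_{it}=Y^\infty_{it}$ whenever unit $i$ is untreated in period $t$.
\end{assumption}

Write $\cU_t$ for the set of units untreated in period $t$. The \emph{initial
control group} of cohort $g$ is
$\cC_g=\cU_{t_g}=\cG_{g+1}\cup\dots\cup\cG_G\cup\cG_\infty$. For any $N\times T$
array $y$, let $\bar y_{A,P}$ be its average over the units in $A$ and the
periods in $P$, where a single period is written without braces. Put
\[
\DD_y(A,B;t,P)=(\bar y_{A,t}-\bar y_{A,P})-(\bar y_{B,t}-\bar y_{B,P}).
\]

Vectors with arrows are indexed by the cells $(g,t)$ with $1\le g\le G$ and
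$1\le t\le T$. The subscripts $\pre$ and $\post$ select the cells with $t<t_g$
and $t\ge t_g$.\footnote{\citet{liu} labels the cell $(g,t)$ by the relative
period $s=t-t_g+1$ and writes $\cC_{g,1}$ for $\cC_g$.} The treatment effects are
$\tau_{g,t}=\E[\bar Y_{\cG_g,t}-\bar Y^\infty_{\cG_g,t}]$.

\subsection{The estimators and their biases}

The \emph{block contrasts} of an array $y$ are
\begin{equation}
(\bD y)_{g,t}=\DD_y(\cG_g,\cC_g;t,R_g),\qquad
R_g=\begin{cases}\pre_g&\text{for \Imp},\\ \{t_g-1\}&\text{for \CS},\end{cases}
\label{eq:D}
\end{equation}
and the block biases are $\vec\Delta=\E[\bD Y^\infty]$. A symbol without an
estimator superscript refers to either estimator.

Imputation chooses $(\hat\alpha,\hat\phi)$ to minimize
$\sum(y_{it}-\alpha_i-\phi_t)^2$ over the untreated observations. Take any
minimizer and define the residual at \emph{every} observation, treated or not, by
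\[
e_{it}=y_{it}-\hat\alpha_i-\hat\phi_t .
\]
The first-order conditions say that the untreated residuals add to zero in each
row and in each column:
\begin{equation}
\sum_{t:\,i\in\cU_t}e_{it}=0\quad\text{for each }i,\qquad\qquad
\sum_{i\in\cU_t}e_{it}=0\quad\text{for each }t.
\label{eq:foc}
\end{equation}

Let $\bL y$ be the vector of coefficients that an estimator computes from $y$. In
the pre-treatment cells these are the placebo estimates
$(\bL y)_{g,t}=(\bD y)_{g,t}$. For $t\ge t_g$ they are
\begin{equation}
(\bL^{\Imp}y)_{g,t}=\bar e_{\cG_g,t},\qquad\qquad
(\bL^{\CS}y)_{g,t}=\DD_y(\cG_g,\cU_t;t,t_g-1).
\label{eq:L}
\end{equation}
The estimates are $\vec{\hat\beta}=\bL Y$, their expectation is $\vec\beta$, and
the estimation bias is $\vec\delta=\vec\beta-\vec\tau$. Each coefficient is the
cell's own mean minus a counterfactual built from untreated observations alone,
and that counterfactual is zero when those observations are. Thus
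\begin{equation}
(\bL y)_{g,t}=\bar y_{\cG_g,t}\qquad
\text{if $y$ is zero at all untreated observations.}
\label{eq:treated}
\end{equation}

\subsection{Block contrasts as residual gaps}

The imputation contrasts in \eqref{eq:D} use a different baseline for each
cohort. Passing to the residuals removes all of these baselines at once.

\begin{lemma}
\label{lem:gap}
Under Assumption~\ref{ass:design}, for every array $y$ and every cell $(g,t)$,
\[
(\bD^{\Imp}y)_{g,t}=\bar e_{\cG_g,t}-\bar e_{\cC_g,t}.
\]
\end{lemma}

The proof (Appendix~\ref{app:lemma}) subtracts some of the row conditions in
\eqref{eq:foc} from some of the column conditions.

\subsection{The decomposition}

Let $\cK_g(t)=\{k:t_g<t_k\le t\}$ index the cohorts that have left $\cC_g$ for
treatment by period $t$, and let $w_k=|\cG_k|/(|\cG_k|+|\cC_k|)$. Define $\bW$ by
\begin{align}
(\bW^{\Imp}\vec x)_{g,t}&=x_{g,t}+\sum_{k\in\cK_g(t)}w_k\,x_{k,t},
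\label{eq:Wimp}\\
(\bW^{\CS}\vec x)_{g,t}&=x_{g,t}+\sum_{k\in\cK_g(t)}w_k\,(x_{k,t}-x_{k,t_g-1}).
\label{eq:Wcs}
\end{align}
The sums are empty in the pre-treatment cells, so
$(\bW\vec x)_\pre=\vec x_\pre$.

\begin{proposition}[Decomposition]
\label{prop:main}
Under Assumption~\ref{ass:design}, each estimator satisfies $\det\bW=1$ and
\begin{equation}
\bL y=\bW\bD y\qquad\text{for every array }y.
\label{eq:main}
\end{equation}
If Assumption~\ref{ass:outcomes} also holds, then $\vec\delta=\bW\vec\Delta$.
\end{proposition}

Written out with \eqref{eq:Wimp} and \eqref{eq:Wcs}, the last assertion is
exactly Propositions~1 and~2 of \citet{liu}. In words, the gap between a cohort
and the currently untreated units is its gap from its initial controls, plus the
movement of the control mean as later cohorts leave. The departure of cohort $k$
lowers that mean by $w_k$ times cohort $k$'s own gap. Appendix~\ref{app:main}
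gives the proof.

\subsection{Comparison with the earlier proofs}

The first earlier proof takes as its input Corollary~1 of \citet{aguilar}, which
in the present notation, with $m=\E[Y^\infty]$, reads
\[
\delta^{\Imp}_{g,t}=\DD_m(\cG_g,\cU_t;t,\pre_g)
-\sum_{k\in\cK_g(t)}\frac{w_k}{t_k-1}\sum_{r=t_g}^{t_k-1}
\DD_m(\cG_k,\cC_k;r,\pre_g).
\]
The double sum arises because every comparison uses the baseline $\pre_g$. It has
to be derived from the regression and then absorbed again by changing baselines.
With Lemma~\ref{lem:gap} it never appears.

The second earlier proof uses the sequential representation of \citet{as} to
reach the recursion
\[
\delta^{\Imp}_{g,t}=\Delta^{\Imp}_{g,t}
+\sum_{k\in\cK_g(t)}\frac{|\cG_k|}{|\cC_g|}\,\delta^{\Imp}_{k,t}.
\]
This is the expectation of Lemma~\ref{lem:gap} at $y=Y^\infty$, once $\cC_g$ is
split into the cohorts of $\cK_g(t)$ and the set $\cU_t$, whose residuals add to
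zero. The recursion therefore follows directly from the first-order conditions,
without the sequential algorithm or the theorem that it reproduces least squares.
Neither display is used below.

\section{Consequences for cohort inference}
\label{sec:inference}

\subsection{Restrictions and identified set}

Fix a target $\theta=\ell'\vec\tau_\post$ and a set $\Lambda$ of admissible block
biases. For a coefficient vector $\vec b$, let
\begin{equation}
\mathcal S(\vec b,\Lambda)=\bigl\{\ell'(\vec b-\bW\vec x)_\post:
\vec x\in\Lambda,\ \vec x_\pre=\vec b_\pre\bigr\}.
\label{eq:S}
\end{equation}
This is the identified set when $\vec b=\vec\beta$ and its plug-in version when
$\vec b=\vec{\hat\beta}$.

Write $(\nabla\vec x)_{g,t}=x_{g,t}-x_{g,t-1}$ for $t\ge2$. I call $\Lambda$ a
\emph{difference restriction} if membership of $\vec x$ in $\Lambda$ depends only
on $\nabla\vec x$. The restrictions in \citet{liu}, which require $t_1\ge3$, are
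of this kind. For all $g$ and $t\ge t_g$, Relative Magnitudes (RM) and Second
Differences (SD) impose, respectively,
\[
|(\nabla\vec x)_{g,t}|\le\bar M\max_{2\le r<t_g}|(\nabla\vec x)_{g,r}|
\qquad\text{and}\qquad
|(\nabla\vec x)_{g,t}-(\nabla\vec x)_{g,t-1}|\le M .
\]
Full-path SD imposes the second bound for all $t\ge3$. Each SD set is a
polyhedron $\{\vec x:\bP\vec x\le d\}$ with $\bP=\bQ\nabla$ for some matrix
$\bQ$. The RM set is a finite union of such polyhedra, indexed by the date and
sign of each cohort's largest pre-treatment change.

\subsection{Confidence sets}

Treating arrays as vectors of length $NT$, I take the covariance estimate to be
$\hat\Sigma=\bL\hat\Omega\bL'$, where the positive semidefinite matrix
$\hat\Omega$ is the same for both estimators. The clustered estimate in
\citet{liu} has this form with $\hat\Omega=a_N\sum_c u_cu_c'$. Here $a_N$ is a
common finite-sample factor, and $u_c$ holds the deviations of the outcomes from
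their cohort-period means in cluster $c$ and zeros elsewhere.

Call $\vec\vartheta$ a \emph{candidate effect} if $\vec\vartheta_\pre=0$. For a
polyhedron $\{\bP\vec x\le d\}$, the conditional test and the conditional
least-favorable hybrid (C-LF) test of \citet{arp} assess a value $\theta_0$ from
two inputs,
\begin{equation}
\vec\vartheta\longmapsto\bP\bW^{-1}(\vec{\hat\beta}-\vec\vartheta)-d
\qquad\text{and}\qquad
(\bP\bW^{-1})\,\hat\Sigma\,(\bP\bW^{-1})'.
\label{eq:inputs}
\end{equation}
The first is the moment function, on the candidate effects with
$\ell'\vec\vartheta_\post=\theta_0$, and the second is its covariance. I use
nothing else about these tests. The confidence set consists of the values not
rejected, and under RM one takes the union over the polyhedra. If critical values
are simulated, the same draws are used for both estimators.

Under either version of SD, the fixed-length confidence interval (FLCI) of
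\citet{ak} is centered at $v'\vec{\hat\beta}$ with $v_\post=\ell$. Its length is
a given function of the variance $v'\hat\Sigma v$ and the worst-case bias
$B(v)=\sup_{\vec x\in\Lambda}|v'\bW\vec x|$. The weights $v$ minimize this length
among those with $B(v)<\infty$.

\subsection{Equivalence of the two estimators}

\begin{proposition}[Identified sets]
\label{prop:id}
Under Assumptions~\ref{ass:design} and~\ref{ass:outcomes}, for every $\ell$ and
every difference restriction, \Imp{} and \CS{} have the same identified set and
the same plug-in identified set.
\end{proposition}

\begin{proposition}[Confidence sets]
\label{prop:ci}
Under Assumption~\ref{ass:design}, for every sample, target and bound, \Imp{} and
\CS{} have the same conditional and C-LF confidence sets under RM and SD. Under
either version of SD they have the same set of optimal FLCIs, and hence the same
FLCI when ties are broken by a common rule.
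\end{proposition}

These contain Propositions~3 and~4 of \citet{liu} and the FLCI statement that
accompanies them. The reason for both is the same. By \eqref{eq:main}, checking a
candidate effect amounts to subtracting it from the outcomes and checking the
block contrasts of what remains. The changes in these contrasts do not involve
the estimator. Appendix~\ref{app:equiv} gives the details.

\section{Conclusion}
\label{sec:conclusion}

The two block-bias decompositions are one identity about pooled means, applied to
a long difference in one case and to a residual in the other. This explains why
two differently constructed estimators share the weights $w_k$: the weights
record only how the control mean moves when a cohort leaves. The proof is
unchanged under positive time-invariant unit weights, provided that the
regression, the averages and the cohort sizes all use them. It does use the
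balanced panel, since a DiD need not remove unit effects when the units behind an
average change over time.

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}
\label{app:lemma}

\begin{proof}
A DiD cancels $\hat\alpha_i+\hat\phi_t$, so $\bD y=\bD e$. It remains to show
that the baselines $\bar e_{\cG_g,\pre_g}$ and $\bar e_{\cC_g,\pre_g}$ are zero.
The first is zero by the row conditions in \eqref{eq:foc}. For the second, the
untreated observations dated before $t_g$ split into two parts: the rectangle
$\cC_g\times\pre_g$, and all the untreated observations of cohorts $1,\dots,g$.
The residuals add to zero over the whole set by the column conditions, and over
the second part by the row conditions. So they add to zero over the rectangle.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\label{app:main}

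\begin{proof}
In the pre-treatment cells \eqref{eq:main} is the definition of $\bL$. Fix a cell
with $t\ge t_g$ and let $h$ be the last cohort treated by period $t$, so that
$\cK_g(t)=\{g+1,\dots,h\}$ and $\cU_t=\cC_h$. For $z\in\mathbb R^N$, write
$\bar z_A$ for its mean over $A$. Since $\cC_{k-1}$ is the disjoint union of
$\cG_k$ and $\cC_k$, we have
$\bar z_{\cC_{k-1}}-\bar z_{\cC_k}=w_k(\bar z_{\cG_k}-\bar z_{\cC_k})$. Summing
over $k\in\cK_g(t)$ gives
\begin{equation}
\bar z_{\cG_g}-\bar z_{\cU_t}
=(\bar z_{\cG_g}-\bar z_{\cC_g})
+\sum_{k\in\cK_g(t)}w_k\,(\bar z_{\cG_k}-\bar z_{\cC_k}).
\label{eq:pool}
\end{equation}

For \Imp{}, take $z_i=e_{it}$. The left side is $(\bL y)_{g,t}$, because
$\bar e_{\cU_t,t}=0$ by \eqref{eq:foc}. Each gap
$\bar z_{\cG_k}-\bar z_{\cC_k}$ is $(\bD y)_{k,t}$ by Lemma~\ref{lem:gap}.

For \CS{}, take $z_i=y_{it}-y_{i,t_g-1}$. The left side is $(\bL y)_{g,t}$ by
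definition. Each gap is $(\bD y)_{k,t}-(\bD y)_{k,t_g-1}$, and the subtracted
term is zero for $k=g$.

In both cases the right side of \eqref{eq:pool} is $(\bW\bD y)_{g,t}$. This
proves \eqref{eq:main}, and shows in passing that $\bL$ is linear and does not
depend on the choice of minimizer. The sums in \eqref{eq:Wimp} and \eqref{eq:Wcs}
involve only cohorts $k>g$. With the cells ordered by cohort, $\bW$ is therefore
triangular with unit diagonal, and $\det\bW=1$.

Finally, under Assumption~\ref{ass:outcomes}, \eqref{eq:treated} applies to
$Y-Y^\infty$. Hence
$\vec\beta=\E[\bL(Y-Y^\infty)]+\E[\bW\bD Y^\infty]=\vec\tau+\bW\vec\Delta$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:id} and~\ref{prop:ci}}
\label{app:equiv}

Differencing \eqref{eq:D} over time removes $R_g$. The matrix $\bH=\nabla\bD$,
given by $(\bH y)_{g,t}=\DD_y(\cG_g,\cC_g;t,t-1)$, is thus common to the two
estimators. For a candidate effect $\vec\vartheta$, let $\vartheta^\sharp$ be the
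array equal to $\vartheta_{g,t}$ for the units of $\cG_g$ in period $t$, and to
zero for the never-treated units. Then $\bL\vartheta^\sharp=\vec\vartheta$ by
\eqref{eq:treated}, and \eqref{eq:main} gives
\begin{equation}
\nabla\bW^{-1}(\bL y-\vec\vartheta)=\bH(y-\vartheta^\sharp)
\qquad\text{for every array }y.
\label{eq:common}
\end{equation}
The right side does not depend on the estimator.

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Substitute $\vec\vartheta=\vec b-\bW\vec x$ in \eqref{eq:S}. The condition
$\vec x_\pre=\vec b_\pre$ becomes $\vec\vartheta_\pre=0$, so
\[
\mathcal S(\bL y,\Lambda)=\bigl\{\ell'\vec\vartheta_\post:
\vec\vartheta_\pre=0,\ \bW^{-1}(\bL y-\vec\vartheta)\in\Lambda\bigr\}.
\]
For a difference restriction, the last condition depends only on the vector in
\eqref{eq:common}. Take $y=\E[Y]$ for the identified set and $y=Y$ for the
plug-in set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
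With $\bP=\bQ\nabla$, equation \eqref{eq:common} turns the inputs
\eqref{eq:inputs} into
\[
\vec\vartheta\longmapsto\bQ\bH(Y-\vartheta^\sharp)-d
\qquad\text{and}\qquad
\bQ\bH\hat\Omega\bH'\bQ'.
\]
Neither depends on the estimator. The tests therefore agree for every $\theta_0$
and every polyhedron, and so do the confidence sets and their unions.

For the FLCI, write $\Lambda=\{\vec x:\|\bP\vec x\|_\infty\le M\}$, where now
$\bP=\bQ\nabla$ forms the restricted second differences. Since
$\ker\bP\subseteq\Lambda$, the bias $B(v)$ is finite exactly when $v'\bW=q'\bP$
for some $q$. Every $q$ occurs, because $\bW$ is invertible. For such a pair,
\[
B(v)=\sup_{\vec x\in\Lambda}|q'\bP\vec x|
\qquad\text{and}\qquad
v'\bL=q'\bQ\bH .
\]
The row vector $v'\bL$ determines the center $v'\bL Y$ and the variance
$v'\bL\hat\Omega\bL'v$. It also determines whether $v_\post=\ell$, since that
constraint says $v'\bL\vartheta^\sharp=\ell'\vec\vartheta_\post$ for all
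candidate effects. In terms of $q$, the two estimators thus minimize the same
length over the same intervals.\footnote{One may confine $\vec x$ to the subspace
on which each cohort's path averages to zero over $R_g$, as in the reduced
coordinates of \citet{liu}. The equality $v'\bW=q'\bP$ is then required only on
that subspace. Both displayed formulas still hold, because the subspace contains
the range of $\bD$, and subtracting cohort constants moves any $\vec x$ into it
without changing $\bP\vec x$.}
\end{proof}

\end{document}
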